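# Shallow water limit of a linearized water waves system with a wave maker in a basin of variable depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider small-amplitude gravity waves in a bounded Lipschitz basin with one or two horizontal dimensions. The depth is a Lipschitz function and may vanish on part of the shore. A wave maker imposes the normal acceleration of the water on a smooth vertical piece of the wall. This input is square integrable in time and depth and, in two horizontal dimensions, has one third of a derivative along the wall. For all initial data of finite energy, we prove that the solution converges in the energy norm to that of a wave equation with Neumann boundary control as the shallowness parameter $\mu$ tends to zero. On $[0,\tau]$, the error in the elevation is of order $(\mu(1+\tau))^{1/3}$ in $L^2$, and of order $(\mu(1+\tau))^{1/6}$ in $H^{1/2}$ where the depth is bounded below. For inputs of finite duration, convergence holds on time intervals of length $o(1/\mu)$. This time scale is optimal in every such basin, the rates are optimal in a rectangle, and the regularity required along the wall is optimal in a circular basin. The main tool is an admissibility estimate for the wave maker that is uniform in $\mu$.

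## 1. Introduction and main results

This paper concerns the waves produced by a wave maker in a basin whose depth $h_0$ is small compared with its horizontal size $L$. The small parameter is
$$\mu=h_0^2/L^2\in(0,1].$$
For smooth solutions on an unbounded layer, the limit $\mu\to0$ is well understood, even for the nonlinear equations; see Lannes [9]. With a wave maker, the limit system has a boundary control, and natural inputs are only square integrable in time.

We use the dimensionless variables of Su [13] and assume the following.

**(H1)** The free surface at rest is a bounded connected Lipschitz domain $D\subset\mathbb R^d$, $d\in\{1,2\}$. The depth $b:\overline D\to[0,1]$ is Lipschitz and positive in $D$, and
$$\Omega=\{(x,y):x\in D,\ -b(x)<y<0\}$$
is a Lipschitz domain.

**(H2)** The wave maker occupies $\Gamma=\{(x,y):x\in\Sigma,\ -b(x)<y<0\}$, where $\Sigma\subset\partial D$ and $b>0$ on $\Sigma$. If $d=1$, $\Sigma$ is an endpoint of $D$. If $d=2$, $\Sigma$ is a compact arc with distinct endpoints, near which $\partial D$ is of class $C^3$.

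Away from $\Sigma$, the basin may have corners and sloping beaches. With $n$ the outer normal, the elevation $\zeta_\mu$ and the velocity potential $\phi_\mu$ satisfy
$$
\begin{cases}
\mu\Delta_x\phi_\mu+\partial_y^2\phi_\mu=0&\text{in }\Omega,\\
\partial_t\zeta_\mu=\mu^{-1}\partial_y\phi_\mu,\quad \partial_t\phi_\mu+\zeta_\mu=0&\text{on }D\times\{0\},\\
\partial_n\phi_\mu=v(t,x,y/b(x))&\text{on }\Gamma,\\
(\mu\nabla_x\phi_\mu,\partial_y\phi_\mu)\cdot n=0&\text{on the rest of }\partial\Omega.
\end{cases}\tag{1.1}
$$
The input is the acceleration $u=\partial_tv$, a function of $t$, of $x\in\Sigma$ and of $z=y/b(x)\in(-1,0)$. We prescribe $\zeta_\mu(0)=\zeta_0$ and $\partial_t\zeta_\mu(0)=\zeta_1$. The expected limit is
$$
\begin{cases}
\partial_t^2\zeta-\operatorname{div}(b\nabla\zeta)=0&\text{in }D,\\
b\,\partial_n\zeta=-\mathbf 1_\Sigma\, b\int_{-1}^0u\,dz&\text{on }\partial D,\\
\zeta(0)=\zeta_0,\quad\partial_t\zeta(0)=\zeta_1.
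\end{cases}\tag{1.2}
$$

In a rectangle, the control properties of (1.1) were studied by Reid and Russell [12], Mottelet [10], and Su, Tucsnak and Weiss [14]. The closest result to ours is Su's [13, Theorem 1.1]. It treats $D=(0,\pi)$, $b=1$ and a scalar input $u\in L^2_{\rm loc}[0,\infty)$ that does not depend on the depth. For $\zeta_0\in H^1$ and $\zeta_1\in L^2$, it gives $\zeta_\mu\to\zeta$ in $C([0,\tau];H^{1/2})\cap C^1([0,\tau];L^2)$ for fixed $\tau$, without a rate. The proof uses explicit Fourier series and the Trotter–Kato theorem.

Other related results have no boundary control. Paulsen [11] justified the linear shallow water limit over a step in an unbounded strip. Henrot and Michetti [8] found the limit of the Steklov eigenvalues of thin planar domains whose thickness may vanish at the ends. I know of no earlier convergence theorem for (1.1) with $L^2$ inputs outside the rectangle.

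To state the results, write $H^\beta=W^{\beta,2}$ and set
$$V=\Big\{\psi\in H^1_{\rm loc}(D):\ \|\psi\|_V^2:=\int_Db\,(|\psi|^2+|\nabla\psi|^2)<\infty\Big\}.$$
This is $H^1(D)$ if $\inf b>0$. The input space is
$$\mathcal U=L^2(-1,0)\ \ (d=1),\qquad \mathcal U=H^{1/3}(\Sigma;L^2(-1,0))\ \ (d=2).$$
It contains, for instance, the motions of finitely many independent flaps or pistons. For $0<\tau\le\infty$ put
$$[u]_\tau=\sum_{j\ge0}\|\mathbf 1_{[0,\tau)}u\|_{L^2(j,j+1;\mathcal U)},\qquad M_\tau=\|\zeta_0\|_V+\|\zeta_1\|_{L^2}+[u]_\tau .$$
Let $\Lambda_\mu$ be the square root of the rescaled Dirichlet to Neumann map of Section 2. We measure the error by
$$\mathcal E_\mu(t)=\|\partial_t(\zeta_\mu-\zeta)(t)\|_{L^2(D)}+\|\Lambda_\mu(\zeta_\mu-\zeta)(t)\|_{L^2(D)}+\|(\zeta_\mu-\zeta)(t)\|_{H^{1/2}(D)} .$$

**Theorem 1.1.** *Assume (H1) and (H2). Let $\zeta_0\in V$, $\zeta_1\in L^2(D)$ and $u\in L^2_{\rm loc}([0,\infty);\mathcal U)$. The solutions of (1.1) and (1.2), defined by (3.1), satisfy*
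$$\zeta_\mu\in C([0,\infty);H^{1/2}(D)),\qquad \zeta\in C([0,\infty);V),\qquad \zeta_\mu,\zeta\in C^1([0,\infty);L^2(D)).$$

*(i) For every finite $\tau>0$, $\sup_{[0,\tau]}\mathcal E_\mu\to0$ as $\mu\to0$. If $[u]_\infty<\infty$, then $\sup_{[0,\tau_\mu]}\mathcal E_\mu\to0$ whenever $\mu\tau_\mu\to0$.*

*(ii) There is $C=C(D,b,\Sigma)$ such that, for all $\mu\in(0,1]$ and $\tau>0$,*
$$\sup_{[0,\tau]}\|\zeta_\mu-\zeta\|_{L^2(D)}\le C\,(\mu(1+\tau))^{1/3}M_\tau .\tag{1.3}$$
*If $D'\subset D$ is a Lipschitz domain with $\inf_{D'}b>0$ and $0\le\beta\le\frac12$, then, with $C$ depending also on $D'$ and $\beta$,*
$$\sup_{[0,\tau]}\|\zeta_\mu-\zeta\|_{H^\beta(D')}\le C\,(\mu(1+\tau))^{(1-\beta)/3}M_\tau .\tag{1.4}$$

The theorem of [13] is a special case of the first assertion in (i). In the setting of [13], and with no extra regularity, (1.4) gives the rate $\mu^{1/6}$ in $H^{1/2}(0,\pi)$. The next theorem shows that the time scale, the rates and the input space cannot be improved.

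**Theorem 1.2.** *(i) In the setting of Theorem 1.1, suppose that $u=0$ for $t\ge t_0$ and that $\zeta(t,\cdot)$ is nonconstant for some $t\ge t_0$. Then, for every $T>0$,*
$$\liminf_{\mu\to0}\ \sup_{[0,T/\mu]}\|\zeta_\mu-\zeta\|_{L^2(D)}>0 .$$

*(ii) Let $D=(0,\pi)$, $b=1$, $\Sigma=\{0\}$, $\zeta_0=\zeta_1=0$ and $0\le\beta\le\frac12$. There are $c,\mu_0>0$ with the following property. If $\mu\le\mu_0$ and $2\le\tau\le1/\mu$, some scalar input with $|u|\le\mathbf 1_{[0,1]}$ gives*
$$\sup_{[0,\tau]}\|\zeta_\mu-\zeta\|_{H^\beta(0,\pi)}\ge c\,(\mu\tau)^{(1-\beta)/3}.$$

*(iii) Let $D$ be the unit disc, $b=1$, $\zeta_0=\zeta_1=0$ and $0\le\beta<\frac13$. For some input $u\in L^2(0,1;H^\beta(\Sigma))$, independent of $z$, one has $(\zeta(1),\partial_t\zeta(1))\notin V\times L^2(D)$.*

Part (iii) is the classical whispering gallery obstruction [1, 15], included for completeness.

The main difficulty is to bound the energy injected by the wave maker, uniformly in $\mu$ and without explicit eigenfunctions. By duality, this amounts to bounding the wall values of packets of sloshing modes at all frequencies, including those that see the basin as deep. We split such a packet into a propagating vertical mode and an evanescent remainder. This decomposition comes from Havelock's wave maker theory [7] and Berkhoff's mild slope approximation [2]. The remainder satisfies a coercive estimate. The amplitude of the propagating mode solves a Helmholtz equation with a Lipschitz wave number, for which we prove a version of Tataru's trace estimate [15].

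Section 2 introduces the boundary operators. Section 3 gives the operator form of the equations and proves the uniform estimate. Section 4 contains the operator convergence, and Section 5 proves the two theorems.

## 2. The Dirichlet to Neumann and Neumann to Neumann maps

We write $\|\cdot\|$ for the $L^2$ norm on the domain of the function considered, and $\langle\cdot,\cdot\rangle$ for the product in $L^2(D)$. Functions are real, and spaces are complexified when needed. Constants $c,C$ depend only on $D,b,\Sigma$ unless stated otherwise, and $A\asymp B$ means $cB\le A\le CB$. We use standard trace, extension and elliptic regularity theorems, for which see [5].

### 2.1. The Dirichlet map

For $\mu>0$ let $W_\mu=H^1(\Omega)$ and
$$Q_\mu(\Phi,\chi)=\int_\Omega\big(\nabla_x\Phi\cdot\nabla_x\chi+\mu^{-1}\Phi_y\chi_y\big),\qquad Q_\mu(\chi)=Q_\mu(\chi,\chi).$$
Let $W_0=V$, viewed as the closed subspace of $H^1(\Omega)$ of functions independent of $y$. On $W_0$, every $Q_\mu$ equals $Q_0(\Phi,\chi)=\int_Db\nabla\Phi\cdot\nabla\chi$.

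The trace $\gamma\chi=\chi(\cdot,0)$ maps $H^1(\Omega)$ onto $H^{1/2}(D)$. Put $V_\mu=\gamma W_\mu$, and let $\dot W_\mu$ consist of those $\chi\in W_\mu$ with $\int_D\gamma\chi=0$. By the Poincaré and trace inequalities,
$$\|\chi\|_{H^1(\Omega)}^2+\|\gamma\chi\|_{H^{1/2}(D)}^2\le CQ_\mu(\chi)\qquad(\chi\in\dot W_\mu,\ 0\le\mu\le1).\tag{2.1}$$

For $\psi\in V_\mu$, let $E_\mu\psi$ minimize $Q_\mu$ among the elements of $W_\mu$ with trace $\psi$. In particular $E_0\psi=\psi$. The form $\psi\mapsto Q_\mu(E_\mu\psi)$ is closed and densely defined in $L^2(D)$. Its self-adjoint operator $G_\mu\ge0$ has compact resolvent, has the constants as kernel, and satisfies
$$Q_\mu(E_\mu\psi,\chi)=\langle G_\mu\psi,\gamma\chi\rangle\qquad(\psi\in\mathcal D(G_\mu),\ \chi\in W_\mu).\tag{2.2}$$
For $\mu>0$, $G_\mu$ is $\mu^{-1}$ times the Dirichlet to Neumann map, while $G_0=-\operatorname{div}(b\nabla\cdot)$ with its natural boundary condition.

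Let $\Lambda_\mu=G_\mu^{1/2}$, and let $\Pi$ be the orthogonal projection onto functions of mean zero. Minimality and (2.1) give, for $\chi\in W_\mu$ and $\psi\in V_\mu$,
$$\|\Lambda_\mu\gamma\chi\|^2\le Q_\mu(\chi),\qquad \|\Pi\psi\|_{H^{1/2}(D)}\le C\|\Lambda_\mu\psi\|.\tag{2.3}$$
In particular $\|\Lambda_\mu\psi\|\le\|\Lambda_0\psi\|$ for $\psi\in V$.

**Lemma 2.1.** *For $\mu>0$ and $\Phi=E_\mu\psi$, we have $\|\Phi\|_{L^2(\Omega)}\le\|\psi\|$ and $\|\Phi(\cdot,-b(\cdot))\|_{L^2(D)}\le\|\psi\|$.*

*Proof.* Let $w=w(y)\ge0$ be smooth on $[-1,0]$ with $w(0)=0$. Then $Q_\mu(\Phi,w\Phi)=0$, so $\int_\Omega w'\,\partial_y(\Phi^2)\le0$. The choice $w=-y$ gives the second inequality. The choice $w=-y-y^2/2$ gives
$$0\le\int_\Omega(1+y)\,\partial_y(\Phi^2)=\|\psi\|^2-\int_D(1-b)\,\Phi(x,-b)^2\,dx-\|\Phi\|^2,$$
which implies the first. ∎

### 2.2. The Neumann map

For $u\in L^2(\Sigma\times(-1,0))$ define
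$$\ell_u(\chi)=\int_\Sigma\int_{-b(x)}^0u(x,y/b(x))\,\chi(x,y)\,dy\,ds,$$
where $ds$ is arc length, or the unit mass if $d=1$. The rescaled Neumann to Neumann map $B_\mu$, with values in $V_\mu'$, is given by
$$\langle B_\mu u,\psi\rangle=-\ell_u(E_\mu\psi).$$
In the rectangle, $G_\mu$ and $B_\mu$ are $\mu^{-1}$ times the operators called $A_\mu$ and $B_\mu$ in [13].

For $f\in\Pi L^2(D)$, define $S_\mu f,\ N_\mu u\in\dot W_\mu$ by
$$Q_\mu(S_\mu f,\chi)=\langle f,\gamma\chi\rangle,\qquad Q_\mu(N_\mu u,\chi)=-\ell_u(\chi)\qquad(\chi\in\dot W_\mu).\tag{2.4}$$
Then $T_\mu=\gamma S_\mu$ is the inverse of $G_\mu$ on $\Pi L^2(D)$, and it is bounded uniformly in $\mu$. By (2.2), $\gamma N_\mu=T_\mu\Pi B_\mu$.

## 3. Operator form of the equations and uniform admissibility

Apply Green's formula to $-\partial_t\phi_\mu$, whose surface trace is $\zeta_\mu$, with the test function $E_\mu\psi$. This turns (1.1) into
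$$\partial_t^2\zeta_\mu+G_\mu\zeta_\mu=B_\mu u,\qquad \zeta_\mu(0)=\zeta_0,\quad\partial_t\zeta_\mu(0)=\zeta_1 .\tag{3.1}$$
For $\mu=0$ this is the weak form of (1.2). Whenever $\mu=0$ is allowed below, $\zeta_\mu$ then stands for $\zeta$. Equation (3.1) determines each coefficient of the solution in an eigenbasis of $G_\mu$, and solutions are understood in this sense.

Since $E_\mu1=1$, the mean of the solution does not depend on $\mu$. The remaining part satisfies
$$T_\mu\partial_t^2\Pi\zeta_\mu+\Pi\zeta_\mu=\gamma N_\mu u .\tag{3.2}$$

Fix an open neighbourhood $\mathcal O$ of $\Sigma$ such that $b\ge b_0>0$ on $D_1=D\cap\mathcal O$ and, if $d=2$, $\partial D\cap\mathcal O$ is $C^3$. In this section, test functions $\alpha$ belong to $H^1(D)$ and vanish outside a compact subset of $\mathcal O$.

### 3.1. A trace estimate for the Helmholtz equation

For smooth coefficients and $F=0$, the next lemma is essentially due to Tataru [15]; see also Barnett, Hassell and Tacy [1]. We need a Lipschitz wave number and a divergence term, so we give a proof. Step 2 uses the energy in the normal variable from [6, 1].

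**Lemma 3.1.** *Let $\lambda\ge1$, and let $k$ satisfy $C_0^{-1}\lambda\le k\le C_0\lambda$ and $\operatorname{Lip}(k)\le C_0\lambda$ on $D_1$. Suppose that $a\in H^1(D_1)$ satisfies*
$$\int(\nabla a\cdot\nabla\alpha-k^2a\alpha)=\int(F\cdot\nabla\alpha+g\alpha)\tag{3.3}$$
*for all test functions $\alpha$, and that*
$$\|a\|+\|F\|+\lambda^{-1}(\|\nabla a\|+\|g\|)\le C_0 .$$
*Then $|\int_\Sigma ha\,ds|\le C\|h\|_{H^{1/3}(\Sigma)}$, where $C$ depends on $C_0$ but not on $\lambda$. For $d=1$, the conclusion is that $|a|\le C$ at $\Sigma$.*

*Proof.* We treat $d=2$. For $d=1$, Steps 1 and 2 suffice, with no variable $s$ and with $P=I$.

**Step 1: reduction to a half-plane.** Extend $F$ by zero and let $a_1\in H^1(D)$ solve
$$\int_D(\nabla a_1\cdot\nabla\chi+\lambda^2a_1\chi)=\int_DF\cdot\nabla\chi\qquad(\chi\in H^1(D)).$$
Then $\|\nabla a_1\|+\lambda\|a_1\|\le C$, so $a_1$ is bounded in $L^2(\Sigma)$. The function $a_2=a-a_1$ satisfies
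$$\Delta a_2+k^2a_2=-g-(k^2+\lambda^2)a_1$$
with the homogeneous Neumann condition on $\partial D\cap\mathcal O$. The right side has norm at most $C\lambda$. By local elliptic regularity, the $H^2$ norm of $a_2$ near $\Sigma$ is at most $C\lambda^2$.

Use normal coordinates $(s,r)$ on a rectangle around $\Sigma$, with $r$ the distance to the boundary. Up to first order terms with bounded coefficients, $\Delta=\partial_r^2+m\,\partial_s^2$, where $m$ is Lipschitz and $m(s,0)=1$. Multiply $a_2$ by a cutoff $\theta_1(s)\theta_2(r)$ that equals $1$ near $\Sigma$. This gives a compactly supported $w\in H^2(\mathbb R\times(0,\infty))$ with
$$w_{rr}+mw_{ss}+k^2w=g_1,\qquad w_r(s,0)=0,\tag{3.4}$$
$$\|w\|\le C,\qquad\|\nabla w\|+\|g_1\|\le C\lambda,\qquad\|\nabla^2w\|\le C\lambda^2 .$$
We extend $m$ and $k$ to the half-plane by composing with the projection onto the rectangle. This preserves the properties listed above.

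**Step 2: low tangential frequencies.** Let $P$ be a smooth even Fourier cutoff in $s$, at scale $\lambda$, equal to $1$ for $|\xi|\le\lambda/(4C_0)$ and to $0$ for $|\xi|\ge\lambda/(2C_0)$. Young's inequality for its kernel gives $\|[P,f]\|\le C\lambda^{-1}\operatorname{Lip}(f)$ for any Lipschitz multiplier $f$. Hence $v=Pw$ satisfies
$$v_{rr}+(mv_s)_s+k^2v=g_2:=Pg_1+m_sv_s-[P,m]w_{ss}-[P,k^2]w,$$
with $\|g_2\|\le C\lambda$. Set $I(r)=\int(v_r^2+k^2v^2-mv_s^2)\,ds$. Then
$$I'(r)=\int\big(2g_2v_r+(k^2)_rv^2-m_rv_s^2\big)\,ds,$$
so $\int_0^\infty|I'|\le C\lambda^2$. Since $I$ vanishes for large $r$, we get $I(0)\le C\lambda^2$. The frequency restriction gives $I(0)\ge\frac34C_0^{-2}\lambda^2\|v(\cdot,0)\|^2$. Therefore
$$\|Pw(\cdot,0)\|\le C.\tag{3.5}$$

**Step 3: the full trace.** We claim that, for all $\sigma\in\mathbb R$, $\eta>0$ and $\varphi\in H^2(0,\eta)$ with $\varphi'(0)=0$,
$$|\varphi(0)|\le C\big(\eta^{-1/2}\|\varphi\|+\eta^{3/2}\|\varphi''+\sigma\varphi\|\big),\tag{3.6}$$
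with an absolute constant. By scaling we may take $\eta=1$. Put $f=\varphi''+\sigma\varphi$. If $\sigma\le1$, integration by parts gives
$$|\varphi(0)|^2\le\|((1-r)\varphi)'\|^2=\|\varphi\|^2-\int_0^1(1-r)^2\varphi\varphi''\le2\|\varphi\|^2+\|\varphi\|\|f\|.$$
If $\sigma\ge1$, Duhamel's formula gives $|\varphi(r)-\varphi(0)\cos(\sqrt\sigma r)|\le\|f\|$, and $\int_0^1\cos^2(\sqrt\sigma r)\,dr\ge\frac14$. This proves (3.6).

By the spectral theorem, (3.6) also holds for functions with values in $L^2(\mathbb R_s)$, with $\sigma$ replaced by the self-adjoint operator $L_0=\partial_s^2+k(s,0)^2$. By (3.4),
$$w_{rr}+L_0w=g_1+(1-m)w_{ss}+(k(s,0)^2-k^2)w .$$
On $\{0<r<\eta\}$, the right side has norm at most $C(\lambda+\eta\lambda^2)$. The choice $\eta=\lambda^{-2/3}$ yields
$$\|w(\cdot,0)\|\le C\lambda^{1/3}.\tag{3.7}$$

**Step 4: conclusion.** Extension by zero is bounded from $H^{1/3}(\Sigma)$ to $H^{1/3}(\mathbb R)$. Hence $\|(I-P)h\|\le C\lambda^{-1/3}\|h\|_{H^{1/3}(\Sigma)}$, where $I$ now denotes the identity. Write
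$$\int_\Sigma ha_2\,ds=\int h\,Pw(\cdot,0)\,ds+\int w(\cdot,0)\,(I-P)h\,ds$$
and apply (3.5) and (3.7). ∎

**Remark.** The smoothness of $\partial D$ near $\Sigma$ is used only in this lemma. If $D$ is a rectangle and $\Sigma$ is a whole side, reflect $a_2$ and its equation evenly across the two adjacent sides. The boundary becomes straight and the proof goes through. So Theorem 1.1 also covers a wave maker filling one wall of a rectangular pool.

### 3.2. The propagating vertical mode

Fix $\mu\in(0,1]$ and a frequency $\omega\ge1$, and put
$$p=(1+\mu\omega^2)^{1/2},\qquad\lambda=\omega p.$$
For a depth $b\in[b_0,1]$, define $\kappa>0$ and $k$ by
$$\kappa\tanh(\kappa b)=\mu\omega^2,\qquad k=\kappa/\sqrt\mu .$$
Let $Z(y)$ be the positive multiple of $\cosh\kappa(y+b)$ with unit norm in $L^2(-b,0)$. On $H^1(-b,0)$ consider the form
$$\mathfrak q(\varphi,\chi)=\mu^{-1}\int_{-b}^0\varphi'\chi'\,dy-\omega^2\varphi(0)\chi(0).$$
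Since $Z'(-b)=0$ and $Z'(0)=\mu\omega^2Z(0)$, we have
$$\mathfrak q(Z,\chi)=-k^2\int_{-b}^0Z\chi\,dy .\tag{3.8}$$

**Lemma 3.2.** *Uniformly in $\mu$, $\omega$ and $b\in[b_0,1]$, we have $k\asymp\lambda$, $|\partial_bk|\le C\lambda$, and*
$$Z(0)\le Cp,\qquad \sup_y|\partial_bZ|+Z(-b)\le C/p,\qquad\|yZ'\|\le C.\tag{3.9}$$
*If $R\in H^1(-b,0)$ is orthogonal to $Z$ in $L^2(-b,0)$, then*
$$\mathfrak q(R,R)\ge\frac1{2\mu}\|R'\|^2,\qquad|R(0)|\le\frac Cp\|R'\|,\qquad\sup|R|\le\|R'\|.\tag{3.10}$$

*Proof.* The dispersion relation gives $\kappa^2/(1+\kappa)\asymp\mu\omega^2$. Hence $1+\kappa\asymp p^2$ and $k\asymp\lambda$. Moreover
$$\partial_b\kappa=-\frac{2\kappa^2}{2\kappa b+\sinh2\kappa b},$$
so $|\partial_b\kappa|\le\kappa/(2b)$, which bounds $\partial_bk$.

For $\kappa\le1$ we have $p\asymp1$, and $Z$ is a smooth function of $(\kappa,b,y)$ up to $\kappa=0$. So (3.9) holds in this range. For $\kappa\ge1$ write
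$$Z=A\big(e^{\kappa y}+e^{-\kappa(y+2b)}\big),\qquad A^{-2}=\frac{1-e^{-4\kappa b}}{2\kappa}+2be^{-2\kappa b}\asymp\frac1\kappa .$$
Then $Z\le C\kappa^{1/2}e^{\kappa y}$ and $|Z'|\le\kappa Z$, which bound $Z(0)$, $Z(-b)$ and $\|yZ'\|$. Also $|\partial_b\kappa|\le C\kappa^2e^{-2\kappa b}$ and $y+2b\ge b$. Thus every term of $\partial_bZ$ is bounded by a fixed power of $\kappa$ times $Ce^{-\kappa b_0}$, and therefore by $C/p$.

If $\int RZ=0$, integration by parts gives
$$R(0)=\int_{-b}^0R'(y)\,\frac{\sinh\kappa(y+b)}{\sinh\kappa b}\,dy .$$
Using $\sinh^2t\le\tanh(\kappa b)\sinh t\cosh t$ for $0\le t\le\kappa b$, we obtain
$$|R(0)|^2\le\frac{\tanh\kappa b}{2\kappa}\|R'\|^2 .$$
This proves the second estimate in (3.10). It also gives $\mu\omega^2|R(0)|^2\le\frac12\|R'\|^2$, which proves the first. Finally, $R$ vanishes somewhere because $Z>0$, which proves the third. ∎

### 3.3. The uniform estimate

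**Proposition 3.3.** *For $0\le\mu\le1$, $\omega\ge1$, $\psi\in\mathcal D(G_\mu)$ and $u\in\mathcal U$,*
$$|\langle B_\mu u,\psi\rangle|\le C\|u\|_{\mathcal U}\big(\|\psi\|+\omega^{-1}\|(G_\mu-\omega^2)\psi\|\big).$$

*Proof.* Let $f=(G_\mu-\omega^2)\psi$ and $\Phi=E_\mu\psi$, and normalize so that $\|\psi\|+\omega^{-1}\|f\|=1$. By (2.2), $Q_\mu(\Phi)\le2\omega^2$.

If $\mu=0$, take $\chi=\alpha/b$ in (2.2). This gives (3.3) with $a=\psi$, $k=\omega/\sqrt b$, $F=0$ and $g=(f+\nabla b\cdot\nabla\psi)/b$. Lemma 3.1, with $\lambda=\omega$ and $h=b\int u\,dz$, gives the result. From now on $\mu>0$.

**Step 1: decomposition.** For $x\in D_1$ use the objects of Section 3.2 with $b=b(x)$, so that $\nabla_xZ=\partial_bZ\,\nabla b$. Set
$$a(x)=\int_{-b}^0\Phi Z\,dy,\qquad R=\Phi-aZ .$$
Lemma 2.1 gives $\|a\|\le1$ and $\|R\|\le1$. For $\chi$ of class $H^1$, the Leibniz rule reads
$$\nabla\int_{-b}^0\chi Z\,dy=\int_{-b}^0Z\nabla_x\chi\,dy+\mathcal F\chi,\qquad \mathcal F\chi:=\int_{-b}^0\chi\nabla_xZ\,dy+(\chi Z)(x,-b)\nabla b .\tag{3.11}$$
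By (3.9) and Lemma 2.1, $\|\mathcal F\Phi\|\le C$. Hence $\|\nabla a\|\le C\omega$. For $\chi$ supported over a compact subset of $\mathcal O$, identity (2.2) becomes
$$\int_\Omega\nabla_x\Phi\cdot\nabla_x\chi+\int_D\mathfrak q(\Phi,\chi)\,dx=\langle f,\gamma\chi\rangle .\tag{3.12}$$

**Step 2: the propagating part.** Take $\chi=\alpha Z$ in (3.12). By (3.8) and (3.11), $a$ satisfies (3.3) with
$$F=\mathcal F\Phi,\qquad g=fZ(\cdot,0)-\int_{-b}^0\nabla_x\Phi\cdot\nabla_xZ\,dy .$$
By (3.9), $\|g\|\le C\omega p=C\lambda$. So Lemma 3.1 applies with a uniform constant $C_0$. Now
$$\ell_u(aZ)=\int_\Sigma ha\,ds,\qquad h=\int_{-1}^0u(\cdot,z)\,bZ(\cdot,bz)\,dz .$$
By (3.9), the function $z\mapsto bZ(x,bz)$ depends on $x\in\Sigma$ in a uniformly bounded and uniformly Lipschitz way, with values in $L^2(-1,0)$. Hence $\|h\|_{H^{1/3}(\Sigma)}\le C\|u\|_{\mathcal U}$, with $|h|$ in place of this norm if $d=1$. We conclude that $|\ell_u(aZ)|\le C\|u\|_{\mathcal U}$.

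**Step 3: the evanescent part.** Fix $\theta\in C_c^\infty(\mathcal O;[0,1])$ equal to $1$ near $\Sigma$, and take $\chi=\theta^2R$ in (3.12). Since $\int RZ\,dy=0$, identities (3.8) and (3.11) give
$$\mathfrak q(\Phi,R)=\mathfrak q(R,R),\qquad\int_{-b}^0Z\nabla_x(\theta^2R)\,dy=-\theta^2\mathcal FR .$$
Insert $\nabla_x\Phi=Z\nabla a+a\nabla_xZ+\nabla_xR$ and use (3.10):
$$
\begin{aligned}
\|\theta\nabla_xR\|^2+\frac1{2\mu}\|\theta R_y\|^2\le{}&\langle f,\theta^2\gamma R\rangle+\int_D\theta^2\nabla a\cdot\mathcal FR\\
&-\int_\Omega a\nabla_xZ\cdot\nabla_x(\theta^2R)-2\int_\Omega\theta R\,\nabla\theta\cdot\nabla_xR .
\end{aligned}
$$
By (3.9) and (3.10), $\|\theta\gamma R\|+\|\theta\mathcal FR\|\le Cp^{-1}\|\theta R_y\|$. Since $\omega/p\le\mu^{-1/2}$, the first two terms on the right are at most $C\mu^{-1/2}\|\theta R_y\|$. The last two are at most $C(1+\|\theta\nabla_xR\|)$. Young's inequality gives
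$$\|\theta\nabla_xR\|+\mu^{-1/2}\|\theta R_y\|\le C.$$
Thus $\theta R$ is bounded in $H^1(\Omega)$, and $|\ell_u(R)|\le C\|u\|_{\mathcal U}$ by the trace theorem. Together with Step 2, this proves the proposition. ∎

The passage from wave packets to admissibility is a known principle for unitary groups; see Ervedoza, Zheng and Zuazua [4]. We include a short proof.

**Proposition 3.4.** *For $0\le\mu\le1$ and data as in Theorem 1.1, the solution of (3.1) belongs to $C([0,\infty);V_\mu)\cap C^1([0,\infty);L^2(D))$, and*
$$\sup_{[0,\tau]}\big(\|\partial_t\zeta_\mu\|+\|\Lambda_\mu\zeta_\mu\|\big)\le C\big(\|\Lambda_0\zeta_0\|+\|\zeta_1\|+[u]_\tau\big).\tag{3.13}$$

*Proof.* The function $w=\partial_t\zeta_\mu+i\Lambda_\mu\zeta_\mu$ is given by
$$w(t)=e^{it\Lambda_\mu}\Big(w(0)+\int_0^te^{-i\sigma\Lambda_\mu}B_\mu u(\sigma)\,d\sigma\Big).\tag{3.14}$$
Let $P_n=\mathbf 1_{[n,n+1)}(\Lambda_\mu)$ for $n\ge0$. Proposition 3.3 with $\omega=n+1$ gives $\|P_nB_\mu\|_{\mathcal U\to L^2}\le C$. For $0\le t\le1$, expanding the exponential gives
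$$P_n\int_0^te^{-i\sigma\Lambda_\mu}B_\mu u\,d\sigma=\sum_{j\ge0}\frac{(-i)^j(\Lambda_\mu-n)^j}{j!}\,P_nB_\mu\int_0^t\sigma^je^{-in\sigma}u(\sigma)\,d\sigma .$$
Take the $\ell^2$ norm in $n$. Since $\|(\Lambda_\mu-n)P_n\|\le1$, Minkowski's and Bessel's inequalities bound the result by $C\|u\|_{L^2(0,t;\mathcal U)}$.

By translation, the same bound holds on every interval of length at most one. This shows that $w$ is continuous in $L^2(D)$. Summing over unit intervals and using (2.3) gives (3.13). ∎

## 4. Operator convergence

The limit problem is the Galerkin approximation of the full problem by functions independent of $y$. This lets us use the Aubin–Nitsche duality argument from finite element theory [3]. No elliptic regularity is needed, so corners and beaches cause no difficulty.

**Proposition 4.1.** *For $0<\mu\le1$, $f\in\Pi L^2(D)$ and $u\in L^2(\Sigma\times(-1,0))$,*
$$\|\Lambda_\mu(T_\mu-T_0)f\|\le C\mu^{1/2}\|f\|,\qquad\|\Lambda_\mu\gamma(N_\mu-N_0)u\|\le C\mu^{1/4}\|u\|,\tag{4.1}$$
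$$\|(T_\mu-T_0)f\|\le C\mu\|f\|,\qquad\|\gamma(N_\mu-N_0)u\|\le C\mu^{3/4}\|u\|.\tag{4.2}$$
*If $f\ne0$, there is $c_f>0$, independent of $\mu$, such that*
$$\langle(T_\mu-T_0)f,f\rangle\ge c_f\,\mu .\tag{4.3}$$

*Proof.* **Step 1: vertical averages.** For $\chi\in\dot W_\mu$ let $\bar\chi(x)=\int_{-1}^0\chi(x,b(x)z)\,dz$. Then
$$b\nabla\bar\chi=\int_{-b}^0\Big(\nabla_x\chi+\frac yb\chi_y\nabla b\Big)dy,\qquad\sup_y|\chi(x,y)-\bar\chi(x)|\le\|\chi_y(x,\cdot)\|.\tag{4.4}$$
In particular $\bar\chi\in V$. The mean of $\bar\chi$ over $D$ is at most $C\|\chi_y\|$ in absolute value, because $\gamma\chi$ has mean zero. So $\chi^\flat=\chi-\Pi\bar\chi\in\dot W_\mu$ satisfies
$$\|\gamma\chi^\flat\|+\|\chi^\flat\|\le C\|\chi_y\|\le C\mu^{1/2}Q_\mu(\chi)^{1/2},\qquad\|\chi^\flat\|_{H^1(\Omega)}\le CQ_\mu(\chi)^{1/2}.\tag{4.5}$$
The trace inequality $\|\chi^\flat\|^2_{L^2(\partial\Omega)}\le C\|\chi^\flat\|\|\chi^\flat\|_{H^1}$ then gives
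$$|\ell_u(\chi^\flat)|\le C\mu^{1/4}\|u\|\,Q_\mu(\chi)^{1/2}.\tag{4.6}$$
For $\Psi\in V$, (4.4) also gives
$$|Q_\mu(\Psi,\chi^\flat)|=\Big|\int_\Omega\frac yb\,\chi_y\,\nabla b\cdot\nabla\Psi\Big|\le C\mu^{1/2}Q_0(\Psi)^{1/2}Q_\mu(\chi)^{1/2}.\tag{4.7}$$

**Step 2: energy errors.** Put $X_f=(S_\mu-S_0)f$ and $Y_u=(N_\mu-N_0)u$. By (2.4), both are $Q_\mu$-orthogonal to $\dot W_0$. Hence, for $\chi\in\dot W_\mu$,
$$Q_\mu(X_f,\chi)=\langle f,\gamma\chi^\flat\rangle-Q_\mu(S_0f,\chi^\flat),\qquad Q_\mu(Y_u,\chi)=-\ell_u(\chi^\flat)-Q_\mu(N_0u,\chi^\flat).$$
By (2.1), $Q_0(S_0f)\le C\|f\|^2$ and $Q_0(N_0u)\le C\|u\|^2$. Taking $\chi=X_f$, respectively $\chi=Y_u$, and using (4.5)–(4.7), we get
$$Q_\mu(X_f)^{1/2}\le C\mu^{1/2}\|f\|,\qquad Q_\mu(Y_u)^{1/2}\le C\mu^{1/4}\|u\|.\tag{4.8}$$
With (2.3), this proves (4.1).

**Step 3: duality.** For $g\in\Pi L^2(D)$, orthogonality gives
$$\langle g,\gamma X_f\rangle=Q_\mu(X_g,X_f),\qquad\langle g,\gamma Y_u\rangle=Q_\mu(X_g,Y_u).$$
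So (4.2) follows from (4.8).

**Step 4: the lower bound.** Choose $\chi_1\in C_c^\infty(D)$ with $\langle f,\chi_1\rangle=1$, and let $b_1>0$ be the minimum of $b$ on its support. Choose a smooth $\chi_2$ on $[-1,0]$, vanishing for $y\le-b_1$, with $\chi_2(0)=1$ and $\int\chi_2=0$. Put $\chi=\chi_1(x)\chi_2(y)$.

Then $Q_\mu(S_0f,\chi)=0$. Since $f$ has mean zero, the first identity in (2.4) holds for all of $W_\mu$, so $Q_\mu(X_f,\chi)=1$. Therefore
$$\langle(T_\mu-T_0)f,f\rangle=Q_\mu(X_f)\ge\frac1{Q_\mu(\chi)}\ge\frac\mu{Q_1(\chi)} .\qquad∎$$

## 5. Proof of the main results

Throughout, $e=\zeta_\mu-\zeta$. This function has mean zero.

*Proof of Theorem 1.1.* The regularity statement is Proposition 3.4. That proposition and (2.3) also give
$$\sup_{[0,\tau]}\mathcal E_\mu\le CM_\tau .\tag{5.1}$$

**Step 1: regular data.** Let $J_N=\mathbf 1_{[0,N]}(\Lambda_0)$ with $N\ge1$. Suppose that $\zeta_0,\zeta_1$ lie in the range of $J_N$, and that $u\in C_c^\infty(\mathbb R;\mathcal U)$ vanishes for $t\le0$. Differentiating the limit equation in time and applying Proposition 3.4, we get
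$$\sup_{t\ge0}\|\partial_t^{j+1}\zeta\|\le CN^j(\|\zeta_0\|_V+\|\zeta_1\|)+C[\partial_t^ju]_\infty\qquad(j\ge0).\tag{5.2}$$
Subtracting the two equations (3.2) gives
$$T_\mu\partial_t^2e+e=r_\mu:=\gamma(N_\mu-N_0)u-(T_\mu-T_0)\Pi\partial_t^2\zeta,\qquad e(0)=\partial_te(0)=0 .$$
Here $r_\mu$ is smooth in time with values in $V_\mu$. Duhamel's formula and an integration by parts give
$$e(t)=r_\mu(t)-\cos(t\Lambda_\mu)r_\mu(0)-\int_0^t\cos((t-\sigma)\Lambda_\mu)\,r_\mu'(\sigma)\,d\sigma .$$
Hence $\|e(t)\|\le2\|r_\mu(0)\|+2\int_0^t\|r_\mu'\|$. By (4.2),
$$\sup_{[0,\tau]}\|e\|\le C\Big(\mu^{3/4}[\partial_tu]_\infty+\mu\|\partial_t^2\zeta(0)\|+\mu\tau\sup_{t\ge0}\|\partial_t^3\zeta\|\Big).\tag{5.3}$$
Next, $(\partial_t^2+G_\mu)(e-r_\mu)=-r_\mu''$. The usual energy estimate, together with (2.3), (4.1), (4.2) and (5.2), gives
$$\sup_{[0,\tau]}\mathcal E_\mu\le C\Big(\sup_{[0,\tau]}\big(\|r_\mu'\|+\|\Lambda_\mu r_\mu\|\big)+\int_0^\tau\|r_\mu''\|\Big)\le C_*(\mu^{1/4}+\mu\tau).\tag{5.4}$$
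The constant $C_*$ depends on the data, but not on $\mu$ or $\tau$.

**Step 2: proof of (i).** Suppose $[u]_\infty<\infty$ and $\mu\tau_\mu\to0$. Regular data are dense for the norm $M_\infty$. Given $\varepsilon>0$, choose regular data within distance $\varepsilon$ of $(\zeta_0,\zeta_1,u)$. Apply (5.4) to them and (5.1) to the difference. This gives
$$\limsup_{\mu\to0}\ \sup_{[0,\tau_\mu]}\mathcal E_\mu\le C\varepsilon,$$
which proves the second assertion of (i). The first follows on replacing $u$ by $\mathbf 1_{[0,\tau]}u$.

**Step 3: proof of (1.3).** Put $\delta=\mu(1+\tau)$. If $\delta>1$, both (1.3) and (1.4) follow from (5.1). So assume $\delta\le1$, set $N=\delta^{-1/3}$, and replace $u$ by zero outside $[0,\tau]$.

Take $\eta\in C_c^\infty(0,1)$ with $\eta\ge0$ and $\int\eta=1$. Let $\eta_N(t)=N\eta(Nt)$ and $u_N=\eta_N*u$. A translation changes $[\,\cdot\,]_\infty$ by at most a factor $2$, so $[\partial_t^ju_N]_\infty\le C_jN^j[u]_\tau$. We split the data into three parts.

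The part $(J_N\zeta_0,J_N\zeta_1,u_N)$ is regular. By (5.2) and (5.3), its contribution to $\|e\|$ is at most
$$C(\mu^{3/4}N+\delta N^2)M_\tau .$$

The second part is $(f_0,f_1,0)$, where $f_j=(I-J_N)\zeta_j$ has mean zero. For $0\le\mu\le1$, the corresponding solution has norm at most $\|f_0\|+\|\Lambda_\mu^{-1}f_1\|$. We have $\|f_0\|\le N^{-1}\|\zeta_0\|_V$. By (4.2),
$$\|\Lambda_\mu^{-1}f_1\|^2=\langle T_\mu f_1,f_1\rangle\le(N^{-2}+C\mu)\|\zeta_1\|^2 .$$

The third part is $(0,0,u-u_N)$. For $0\le\mu\le1$, let $y_\mu$ be the solution with input $u$ and zero initial data, extended by zero to $t<0$. The solution with input $u-u_N$ is $y_\mu-\eta_N*y_\mu$. By Proposition 3.4, its norm is at most
$$N^{-1}\sup_t\|\partial_ty_\mu\|\le CN^{-1}[u]_\tau .$$

Adding the three contributions gives
$$\sup_{[0,\tau]}\|e\|\le C\big(N^{-1}+\mu^{1/2}+\mu^{3/4}N+\delta N^2\big)M_\tau .$$
Since $\mu\le\delta\le1$, every term in the parentheses is at most $\delta^{1/3}$. This proves (1.3).

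**Step 4: proof of (1.4).** Let $b'=\inf_{D'}b$. For $\Phi\in H^1(D'\times(-b',0))$,
$$\|\gamma\Phi\|^2_{H^{1/2}(D')}\le C\big(\|\Phi\|+\|\nabla_x\Phi\|\big)\big(\|\Phi\|+\|\Phi_y\|\big).\tag{5.5}$$
To see this, extend $\Phi$ in $x$ by an operator bounded on both $L^2$ and $H^1$, and take the Fourier transform in $x$. The one-dimensional trace inequality gives
$$|\hat\Phi(\xi,0)|^2\le C\|\hat\Phi(\xi,\cdot)\|\big(\|\hat\Phi(\xi,\cdot)\|+\|\hat\Phi_y(\xi,\cdot)\|\big).$$
Multiplying by $(1+|\xi|^2)^{1/2}$ and integrating in $\xi$ gives (5.5).

Apply (5.5) to $\Phi=E_\mu e(t)$. By Lemma 2.1, (1.3) and (5.1),
$$\|\Phi\|\le C\delta^{1/3}M_\tau,\qquad\|\nabla_x\Phi\|\le CM_\tau,\qquad\|\Phi_y\|\le C\mu^{1/2}M_\tau .$$
Thus $\|e(t)\|_{H^{1/2}(D')}\le C\delta^{1/6}M_\tau$. Interpolation with (1.3) completes the proof. ∎

*Proof of Theorem 1.2.* **(i)** For $t\ge t_0$,
$$\Pi\zeta(t)=\operatorname{Re}\sum_\omega e^{i\omega t}\varphi_\omega ,$$
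where $\omega$ runs over the distinct positive eigenvalues of $\Lambda_0$ and $\varphi_\omega$ lies in the corresponding complex eigenspace. The series converges in $L^2(D)$, uniformly in $t$. By assumption, we can fix $\omega$ with $\varphi:=\varphi_\omega\ne0$.

Suppose that $\sup_{[0,T/\mu]}\|e\|\to0$ along a sequence $\mu\to0$. Choose $\eta\in C_c^\infty(0,T)$ with $\int\eta=1$, and set
$$X_\mu^j=\mu\int\eta^{(j)}(\mu t)\,e^{-i\omega t}\,\Pi\zeta_\mu(t)\,dt\qquad(j=0,1,2).$$
Replacing $\zeta_\mu$ by $\zeta$ changes these integrals by $o(1)$. By the Riemann–Lebesgue lemma, $X^0_\mu\to\varphi/2$, while $X_\mu^1$ and $X_\mu^2$ tend to zero.

For small $\mu$, the input vanishes on the support of $\eta(\mu t)$. Testing (3.2) against $\mu\,\eta(\mu t)e^{-i\omega t}$ therefore gives
$$X_\mu^0-\omega^2T_\mu X_\mu^0=T_\mu\big(2i\omega\mu X_\mu^1-\mu^2X_\mu^2\big)=o(\mu).$$
Pair this with $\varphi=\omega^2T_0\varphi$ to get $\langle(T_\mu-T_0)X_\mu^0,\varphi\rangle=o(\mu)$. By (4.2), it follows that $\langle(T_\mu-T_0)\varphi,\varphi\rangle=o(\mu)$. This contradicts (4.3), applied to the real and imaginary parts of $\varphi$.

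**(ii)** The functions $\varphi_m=\sqrt{2/\pi}\cos mx$, $m\ge1$, are eigenfunctions of both $\Lambda_0$ and $\Lambda_\mu$. The eigenvalues are $m$ and
$$\omega_m=m\Big(\frac{\tanh\sqrt\mu\,m}{\sqrt\mu\,m}\Big)^{1/2}.$$
If $\mu m^2\le1$, then $\omega_m\ge m/2$ and $m-\omega_m\ge c_1\mu m^3$ for an absolute constant $c_1>0$. Choose
$$m=\big\lceil(24/(c_1\mu\tau))^{1/3}\big\rceil\asymp(\mu\tau)^{-1/3},\qquad u(t)=\mathbf 1_{[0,1]}(t)\cos mt .$$
For $\mu_0$ small, we do have $\mu m^2\le1$.

On $[1,\tau]$, the function $\langle e(t),\varphi_m\rangle$ is a linear combination of $e^{\pm imt}$ and $e^{\pm i\omega_mt}$. The coefficient of $e^{imt}$ comes from $\zeta$ alone, and its modulus is
$$\sqrt{\frac2\pi}\,\frac1{2m}\Big|\int_0^1e^{-im\sigma}\cos m\sigma\,d\sigma\Big|\ge\frac cm .$$
The four frequencies are separated by at least $12/(\tau-1)$. For the normalized measure on $[1,\tau]$, the Gram matrix of the four exponentials therefore has off-diagonal entries of modulus at most $1/6$. Its eigenvalues are at least $1/2$, and so
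$$\sup_{[1,\tau]}|\langle e,\varphi_m\rangle|\ge c/m .$$
Since $|\langle e,\varphi_m\rangle|\le Cm^{-\beta}\|e\|_{H^\beta}$, the claim follows.

**(iii)** Let $\omega_m$ be the first positive zero of the derivative of the Bessel function of order $m$. Let $\varphi_m$ be the corresponding normalized Neumann eigenfunction of the disc, with boundary values $A_m\cos m\vartheta$, $A_m>0$. It is classical that
$$\pi A_m^2=2(1-m^2/\omega_m^2)^{-1},\qquad\omega_m-m\asymp m^{1/3};$$
see [1, Section 1.1]. Hence $A_m\asymp m^{1/3}$.

The inputs $u_m=m^{-\beta}\cos(\omega_mt)\cos(m\vartheta)|_\Sigma$ are bounded in $L^2(0,1;H^\beta(\Sigma))$. For these inputs and large $m$, formula (3.14) with $\mu=0$ gives
$$|\langle w(1),\varphi_m\rangle|\ge c\,m^{1/3-\beta}.$$
So the functionals $u\mapsto\langle w(1),\varphi_m\rangle$ are not uniformly bounded on that space. By the Banach–Steinhaus theorem, there is a single input for which these coefficients are unbounded. For that input, $w(1)=\partial_t\zeta(1)+i\Lambda_0\zeta(1)$ is not in $L^2(D)$. ∎

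## 6. Conclusion

The shallow water limit with square integrable boundary inputs does not depend on the explicit spectral structure of the rectangle. Under (H1) and (H2), it follows from a uniform bound on the wall values of sloshing wave packets and from a Galerkin estimate for the boundary operators. The same two estimates give optimal rates for data of finite energy, and show that $1/\mu$ is the time at which the approximation breaks down.

The arguments are linear and use a Lipschitz depth and a vertical wave maker. The rate (1.4) is proved only where the depth is bounded below. Up to a shoreline, we obtain the $L^2$ rate (1.3), and convergence in $H^{1/2}$ without a rate.
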